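# Blurring Mean Shift with Random Partitions: Order of Convergence and the Prime Factors of the Cluster Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Blurring mean shift is valued for its speed: once a cluster has formed, each iteration essentially cubes its diameter. This paper asks how much of that speed survives in the stochastic variant for functional data, which splits $n$ curves into fresh random subsets of size $s$ at every iteration. The answer is arithmetic. For generic data, a cluster of $N\le n-4s$ curves collapses doubly exponentially if no prime factor of $N$ exceeds $s$, and only geometrically otherwise. We show that (1) every cluster has a nonrandom order of convergence, always below three; (2) this order exceeds one exactly when the cluster can be averaged perfectly by a finite sequence of partitions; (3) in the remaining case the exact geometric factor is given by a Lyapunov exponent; and (4) if $N$ has a prime factor larger than $s$, no choice of partitions, even one based on the data, gives an order above one.

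## 1 Introduction

Blurring mean shift repeatedly replaces each observation by a kernel-weighted average of the current observations (Fukunaga and Hostetler, 1975; Cheng, 1995). Its main attraction over the non-blurring version is speed. Carreira-Perpiñán (2006) showed that it converges cubically on a Gaussian population, and Yamasaki and Tanaka (2024) proved convergence and rate bounds for finite samples with several clusters.

Each iteration costs $O(n^2)$ distance evaluations. To cluster about a million oceanographic profiles, Morimoto, Chen, Huang and Tsay (2025) adapted the random partitioning of Shiu et al. (2024) to their blurring functional mean shift (BFMS) algorithm. They chose blurring for its fast convergence, and they justified the stochastic variant by a one-step law of large numbers. This suggests a question that, to our knowledge, has not been asked: *does blurring remain superlinear once the data are partitioned?*

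One might expect that it never does, since different subsets pull a cluster towards different means. In fact it does for some cluster sizes and not for others. With 20,000 curves and subsets of size 1,000, a cluster of 5,000 curves collapses superlinearly, whereas clusters of 4,999 or 5,001 curves collapse linearly.

The closest earlier work concerns linear averaging. Shi et al. (2012) proved that pairwise averaging can reach exact consensus from all initial values if and only if the number of agents is a power of two; see also Krapivsky and Plakhov (2025). Liu et al. (2017) extended this to groups of equal size. The obstruction by denominators used below is theirs.

Two further difficulties arise for mean shift. First, Gaussian weights never average exactly. The nonlinear errors create the superlinear order, and one must show that they cannot cancel the linear terms. Second, no curve may stay idle. A cluster is cut into at most $n/s$ pieces, all averaged at once, so the usual butterfly schedules need not be available.

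The contributions are as follows.

1. We determine the almost sure order of convergence of stochastic BFMS, and the exact geometric factor when the order is one.
2. We characterize the superlinear cluster sizes by their prime factors, for all $N\le n-4s$ and for $N=n$.
3. We show that a large prime factor obstructs every partitioning strategy.

Section 2 describes the algorithm, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. In the Supplementary Material, Part A states the known results that we use and Part B gives the proofs.

## 2 Methodology

### 2.1 The stochastic BFMS algorithm

Let $f_1,\dots,f_n$ lie in a real Hilbert space, such as $L^2([0,1])$. Let $n=ms$ with $m,s\ge2$; the subset size $s$ is the $\tilde n$ of Morimoto et al. We use their truncated Gaussian kernel
$$K_h(t)\propto e^{-t^2/2h^2}\,\mathcal I(|t|\le\tau).$$
The range $\tau>0$ and the bandwidths $h_\nu>0$ are fixed in advance. As in their schedule, $h_\nu=h$ for all large $\nu$.

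At iteration $\nu$, a partition $\pi_\nu$ of $\{1,\dots,n\}$ into $m$ subsets of size $s$ is drawn uniformly, independently of the data and of the earlier partitions. With $\pi_\nu(i)$ denoting the subset containing $i$, the update is
$$f_i^{(\nu+1)}=\frac{\sum_{j\in\pi_\nu(i)}K_{h_\nu}(\|f_i^{(\nu)}-f_j^{(\nu)}\|)\,f_j^{(\nu)}}{\sum_{j\in\pi_\nu(i)}K_{h_\nu}(\|f_i^{(\nu)}-f_j^{(\nu)}\|)},\qquad f_i^{(0)}=f_i.\tag{1}$$

### 2.2 Clusters and generic data

For every sequence of partitions, each $f_i^{(\nu)}$ converges. This follows from a known theorem on consensus systems (Fact A1). A *cluster* $\mathcal C$ is a maximal set of indices with a common limit. We write $N=|\mathcal C|$ and study
$$\Delta_\nu=\max_{i,j\in\mathcal C}\|f_i^{(\nu)}-f_j^{(\nu)}\|.$$
The *order of convergence* of the cluster is $\lim_\nu\{\log(1/\Delta_\nu)\}^{1/\nu}$, the average factor by which an iteration multiplies the number of correct digits.

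Special configurations can collapse by coincidence, so we impose a genericity condition.

**Condition (G).** Either the curves lie in a fixed $d$-dimensional subspace and their $nd$ coordinates have a joint density, or the Gram matrix $(\langle f_i,f_j\rangle)$ has a density on the symmetric matrices. In the second case we set $d=n$.

The first alternative covers noisy curves observed on a grid. The second covers mixtures of Gaussian processes with a common covariance of infinite rank. Indeed, given the labels and all but the first $n$ principal scores, the Gram matrix is a fixed matrix plus $ZZ^\top$, where the $n\times n$ matrix $Z$ has a density.

### 2.3 Mixable cluster sizes

For a partition $\pi$ of $\{1,\dots,N\}$, let $P_\pi$ be the orthogonal projection that replaces each entry of a vector by the mean over its part. Let $J=\mathbf 1\mathbf 1^\top/N$.

Call $\pi$ *admissible* if it has at most $m$ parts, each of size at most $s$. These are exactly the partitions that $\pi_\nu$ can induce on a set of $N$ curves. Call $N$ *mixable* if some finite product of admissible $P_\pi$ equals $J$.

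We also put
$$L=\operatorname{lcm}(1,\dots,s),\qquad\theta=\frac{m\left\{1-\binom{n-s}{N}/\binom nN\right\}-1}{N-1}.$$
The numerator of $\theta$ is one less than the expected number of subsets that meet a given set of $N$ curves. Hence $0<\theta<1$ for $N\ge2$.

## 3 Convergence analysis

### 3.1 Main convergence theorem

**Theorem 1 (Order of convergence).** *Assume (G). There are constants $\kappa=\kappa(N,m,s,d)$ and $\gamma=\gamma(N,m,s)$ such that, with probability one, every cluster of size $N\ge2$ has the following properties.*

**(A) The order is nonrandom and never cubic.**
$$\lim_{\nu\to\infty}\{\log(1/\Delta_\nu)\}^{1/\nu}=\kappa,\qquad1\le\kappa\le3^{3/4}.$$

**(B) Mixable clusters collapse superlinearly.** *If $N$ is mixable, then $\kappa>1$.*

**(C) All other clusters collapse linearly.** *If $N$ is not mixable, then $\kappa=1$ and*
$$\lim_{\nu\to\infty}\Delta_\nu^{1/\nu}=\gamma,\qquad1/L\le\gamma\le\sqrt\theta<1.$$
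*Here $\log\gamma$ is the top Lyapunov exponent, on $\mathbf 1^\perp$, of the random matrices $P_\pi$ that the partitions induce on a fixed set of $N$ curves.*

The constants do not depend on the bandwidth, on $\tau$, or on the shapes of the curves. These affect which clusters form, but not the rate at which a cluster of a given size collapses. The next result makes the dichotomy explicit.

**Theorem 2 (Mixable sizes).** *Let $2\le N\le n$.*

**(A) Necessity.** *If $N$ is mixable, every prime factor of $N$ divides the size of a part of some admissible partition. In particular, no prime factor of $N$ exceeds $s$.*

**(B) Sufficiency.** *If $N\le n-4s$ and no prime factor of $N$ exceeds $s$, then $N$ is mixable.*

**(C) A single cluster.** *The size $N=n$ is mixable if and only if every prime factor of $m$ divides $s$.*

Part (C) is the criterion of Liu et al. (2017), here with all groups averaged simultaneously. Part (B) needs a different construction.

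**Remark 1 (very large clusters).** For $n-4s<N<n$, Theorem 1 still applies, but we have no explicit test of mixability. Some restriction in (B) is necessary. For example, if $m=2$, $s=8$ and $N=15$, the parts have sizes 7 and 8, so $N$ is not mixable.

### 3.2 Other partitioning strategies

Morimoto et al. propose studying other ways of partitioning. None of them removes the obstruction.

**Theorem 3 (Arbitrary partitions).** *Assume (G). With probability one, the following holds simultaneously for all sequences of partitions into subsets of size at most $s$. If the size $N$ of a cluster has a prime factor larger than $s$, then*
$$\Delta_\nu\ge\exp(-C\nu^2)\quad\text{for all large }\nu,$$
*where $C$ depends only on $N$, $s$ and $d$. In particular, the order of convergence is one.*

The exceptional null set is the same for all sequences, so the partitions may be chosen with full knowledge of the data.

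## 4 Examples

**1. Two curves.** Eventually, each meeting multiplies their difference $\delta$ by $\tanh(\|\delta\|^2/4h^2)$. Meetings have frequency $(s-1)/(n-1)$, so $\kappa=3^{(s-1)/(n-1)}$.

**2. Subsets of size two.** A cluster with $N\le n-8$ is superlinear exactly when $N$ is a power of two. For $N=3$, the three pair averages project $\mathbf 1^\perp$ onto lines at $60^\circ$ to one another. Each change of the averaged pair halves the norm of the product, and changes have frequency $2/(n-1)$. Hence $\gamma=4^{-1/(n-1)}$.

**3. Two halves.** If $m=2$ and there is one cluster, convergence is superlinear exactly when $4\mid n$. Otherwise the projections have rank one on $\mathbf 1^\perp$, and
$$\log\gamma=E\log|2H/s-1|,$$
where $H$ is the overlap of two independent random halves. For $n=6$ this gives $\gamma=3^{-9/10}$.

**4. The simulation of Morimoto et al.** There $n=20{,}000$ and $s\in\{250,500,1000,2000\}$. The size $5000=2^35^4$ is mixable for all four values of $s$. The prime size $4999$ is mixable for none. The size $5001=3\cdot1667$ is mixable only for $s=2000$.

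**5. Balanced partitions.** Let $m=s\to\infty$; the Argo analysis of Morimoto et al. has $m\approx s\approx1000$. The proportion of integers up to $n$ with no prime factor above $\sqrt n$ tends to $1-\log2$ (Dickman, 1930). So about 31% of all cluster sizes are superlinear.

## 5 Conclusion

Random partitioning always destroys the cubic convergence of blurring mean shift. Whether any superlinear order remains is decided by the arithmetic of the cluster size.

These are asymptotic statements in exact arithmetic. For large clusters, sequences of partitions that mix perfectly may be very rare, and we do not claim that the superlinear phase is reached within floating-point precision. Closed forms for $\kappa$ and $\gamma$ in general, and an explicit criterion in the range of Remark 1, remain open.

## Supplementary Material

### Part A. Known results

**Fact A1** (Lorenz, 2005; Hendrickx and Tsitsiklis, 2013). *Let $A_\nu$ be stochastic matrices with positive diagonals, symmetric zero patterns, and nonzero entries bounded below by a positive constant. Then every solution of $x_{\nu+1}=A_\nu x_\nu$ converges. Coordinates $i$ and $j$ have the same limit if $(A_\nu)_{ij}>0$ infinitely often.*

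**Fact A2** (Cartan's estimate; Levin, 1980, Chapter I, Theorem 11). *Let $\psi$ be holomorphic on $|\zeta|<R$, with $|\psi|\le1$ and $|\psi(0)|\ge e^{-A}$. For $u>3$, the set of real $\zeta\in[-R/6,R/6]$ with $|\psi(\zeta)|<e^{-uA}$ has length at most $CRe^{-u}$, where $C$ is absolute.*

**Fact A3** (Kingman, 1968; Karlsson and Margulis, 1999, Proposition 4.2). *Let $\pi_0,\pi_1,\dots$ be i.i.d. and let $a(j,\nu)=a_{\nu-j}(\pi_j,\dots,\pi_{\nu-1})$. Suppose that $|a(j,\nu)|\le C(\nu-j)$ and $a(j,\nu)\le a(j,l)+a(l,\nu)$ for $j\le l\le\nu$. Then, almost surely and in mean,*
$$a(0,\nu)/\nu\to\lambda=\inf_l Ea(0,l)/l.$$
*Moreover, for each $\epsilon>0$ there are almost surely an integer $K$ and infinitely many $\nu$ such that*
$$a(0,\nu)-a(j,\nu)\ge(\lambda-\epsilon)j\qquad(K\le j\le\nu).$$

We also use the fact that a nonzero real-analytic function on a connected open set vanishes only on a null set.

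### Part B. Technical proofs

#### B.1 Reduction to local maps

We may assume that the data form a matrix in $\mathbb R^{n\times d}$ with an absolutely continuous law. Under the second alternative of (G), replace them by the rows of $\Gamma^{1/2}O$, where $\Gamma$ is the Gram matrix and $O$ is an independent Haar orthogonal matrix. This matrix has a density, and the replacement preserves all distances at all iterations. We also rescale so that $2h^2=1$, which does not affect the conclusions.

Fix $N\ge2$. Let $V=\{x\in\mathbb R^{N\times d}:Jx=0\}$, with the Frobenius norm, and let $V_{\mathbb C}$ be its complexification. On $V$, the norm and the diameter of the set of rows are comparable.

A *letter* is a partition $\pi$ of $\{1,\dots,N\}$ into parts of size at most $s$. Define
$$M_\pi(x)_i=\frac{\sum_{j\in\pi(i)}\omega_{ij}x_j}{\sum_{j\in\pi(i)}\omega_{ij}},\qquad\omega_{ij}=\exp\Big\{-\sum_{\alpha=1}^d(x_{i\alpha}-x_{j\alpha})^2\Big\},$$
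and let $F_\pi=(I-J)M_\pi$, restricted to $V_{\mathbb C}$.

For a *word* $w=(\pi_0,\dots,\pi_{\nu-1})$, let $M_w$, $F_w$ and $P_w$ be the corresponding compositions, with $\pi_0$ applied first. Since $M_\pi$ commutes with translations, $F_w=(I-J)M_w$.

For a set $\mathcal C$ of $N$ indices, let $x_\nu\in V$ be its centred configuration at iteration $\nu$.

**Lemma 1.** *(i) For any sequence of partitions, the iterates converge. For any cluster $\mathcal C$ and all large $T$, we have $x_{T+\nu}=F_w(x_T)$ for all $\nu$, where $w$ is the word induced on $\mathcal C$ by $\pi_T,\dots,\pi_{T+\nu-1}$.*

*(ii) Fix $\mathcal C$, $T$, the first $T$ partitions, and a null set $Z\subset V$. Then the data for which $x_T\in Z$ form a null set.*

*Proof.* (i) The weights in (1) satisfy the hypotheses of Fact A1, the nonzero ones being at least $s^{-1}\exp(-\tau^2/2\min_\nu h_\nu^2)$. Apply that fact to each coordinate. Eventually the weights between different clusters vanish, each cluster has diameter below $\tau$, and $h_\nu=h$.

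(ii) At each point of $\mathbb R^{n\times d}$, update (1) agrees with one of finitely many maps $U_G$. Here $G$ is a graph listing the interacting pairs, and $U_G$ uses untruncated Gaussian weights on the edges of $G$. Each $U_G$ is real-analytic on the whole space.

If $y$ has distinct rows, then $DU_G(\sigma y)\to I$ as $\sigma\to\infty$, because the off-diagonal weights and their derivatives decay like $e^{-c\sigma^2}$. So the Jacobian determinant of $U_G$ vanishes only on a null set, and $U_G$ is a local diffeomorphism elsewhere. Preimages of null sets under the update are therefore null. The same is true of the linear surjection that selects and centres the rows in $\mathcal C$. ∎

Below, constants depend only on $N$, $s$ and $d$ unless stated otherwise.

**Lemma 2.** *There are $r\in(0,1)$ and $c_1,c_2>0$ such that every $F_\pi$ is holomorphic on $\mathcal B=\{x\in V_{\mathbb C}:\|x\|<r\}$ and satisfies there*
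$$\|F_\pi(x)-P_\pi x\|\le c_1\|(I-P_\pi)x\|^3,\qquad\|F_\pi(x)\|\le\|x\|.\tag{2}$$
*For real $x\in\mathcal B$, also*
$$\|F_\pi(x)\|\ge c_2\|x\|^3.\tag{3}$$

*Proof.* Put $y=(I-P_\pi)x$. Within a part of size $b$ we have $x_i-x_j=y_i-y_j$, so the normalized weights are $a_{ij}=1/b+O(\|y\|^2)$. The $y_j$ sum to zero over the part. Hence
$$M_\pi(x)_i-(P_\pi x)_i=\sum_{j\in\pi(i)}(a_{ij}-1/b)\,y_j=O(\|y\|^3),$$
which gives the first bound. For small $r$, it follows that
$$\|F_\pi(x)\|^2\le\|P_\pi x\|^2+(2c_1r^2+c_1^2r^4)\|y\|^2\le\|P_\pi x\|^2+\|y\|^2=\|x\|^2.$$

For (3), fix a part and let $\mu(z)=\sum_jp_j(z)x_j$, where $p_j(z)\propto e^{-\|z-x_j\|^2}$ and $j$ runs over the part. The derivative of $\mu$ is twice the covariance matrix of the $x_j$ under $p(z)$. For small $r$, all $p_j(z)$ are at least $1/(2s)$ on the convex hull of the part.

Take $i,l$ in the part and put $v=x_i-x_l$. The variance of $\langle v,x_j\rangle$ under $p(z)$ is at least $p_ip_l\|v\|^4$. Integrating along the segment from $x_l$ to $x_i$ gives
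$$\|M_\pi(x)_i-M_\pi(x)_l\|\ge\|v\|^3/(2s^2).$$

Let $\Delta$ be the diameter of $x$. If some part has diameter at least $\Delta/4$, the new diameter is at least $\Delta^3/(128s^2)$. Otherwise each point moves by at most $\Delta/4$, and the new diameter is at least $\Delta/2$. ∎

#### B.2 The order of vanishing controls the diameter

Let $k(w)$ be the lowest degree occurring in the Taylor series of $F_w$ at $0$. By (2), the linear term of $F_w$ is $P_w|_V$. By (3), appending a letter at most triples the degree. Thus
$$k(w)=1\iff P_w\ne J,\qquad k(ww')\ge k(w)k(w'),\qquad k(w\pi)\le3k(w).\tag{4}$$
In particular, $k(w)\le3^\nu$ for words of length $\nu$.

The next lemma is the key estimate. The Taylor coefficients of $F_w$ are rational with controlled denominators, so the leading term cannot be too small.

**Lemma 3.** *For almost every real $x\in V$ with $\|x\|<r/10$, all but finitely many words $w$ satisfy*
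$$k(w)\le\log\frac r{\|F_w(x)\|}\le C\nu^2k(w),\tag{5}$$
*where $\nu$ is the length of $w$.*

*Proof.* Write $k=k(w)$. Since $F_w$ maps $\mathcal B$ into itself, the Schwarz lemma gives $\|F_w(x)\|\le r(\|x\|/r)^k\le r10^{-k}$. This is the left inequality. The right one takes three steps.

*Step 1: denominators.* We claim that every partial derivative of $M_w$ of order $j\ge1$ at $0$ lies in $L^{-\nu j}\mathbb Z$.

For one letter, an entry belonging to a part of size $b$ has the form
$$\frac U{b+W}=\sum_{l\ge0}\frac{(-1)^lUW^l}{b^{l+1}},$$
where $U$ and $W$ vanish at $0$ and have integer derivatives there. Only terms with $l+1\le j$ contribute to a derivative of order $j$. Since $b\mid L$, the claim holds for $\nu=1$.

By the chain rule, a derivative of order $j$ of $M_\pi\circ M_w$ is a sum of products. Each product consists of one derivative of $M_\pi$ of order at most $j$, and derivatives of $M_w$ whose orders add up to $j$. The claim follows by induction on $\nu$.

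*Step 2: a real point where $F_w$ is not too small.* Choose an entry $g$ of $F_w$ whose homogeneous Taylor term $p$ of degree $k$ is nonzero. Use the first $N-1$ rows as coordinates on $V$. The polynomial $p$ cannot vanish on the whole grid $\{0,\dots,k\}^{(N-1)d}$. So there is an integer point $z\in V$ with $0<\|z\|\le Ck$ and $p(z)\ne0$.

By Step 1, $|p(z)|\ge(Nk!L^{\nu k})^{-1}$. Put $z'=rz/\|z\|$. Since $\log k\le\nu\log3$, we obtain $|p(z')|\ge e^{-C\nu k}$.

The function $\psi(\zeta)=g(\zeta z')/\zeta^k$ is holomorphic on the unit disc and bounded by $1$ there, and $\psi(0)=p(z')$. Fact A2, with a fixed large $u$, gives $\zeta\in[1/40,1/20]$ with $|\psi(\zeta)|\ge e^{-C\nu k}$. After enlarging $C$, the real point $x^*=\zeta z'$ satisfies
$$\|x^*\|\le r/20,\qquad|g(x^*)|\ge e^{-A},\qquad A=C\nu k.$$

*Step 3: almost every point.* For each real unit vector $v\in V$, apply Fact A2 to $\zeta\mapsto g(x^*+\zeta v)$ with $R=0.9r$. The segments $|\zeta|\le0.15r$ cover the real ball $\|x\|<r/10$. Integrating in polar coordinates about $x^*$ gives
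$$\operatorname{Leb}\{x\in V:\|x\|<r/10,\ |g(x)|<e^{-uA}\}\le Ce^{-u}.$$
If there are $\Lambda$ letters, there are $\Lambda^\nu$ words of length $\nu$. With $u=\nu(4+\log\Lambda)$, these measures are summable over all words. The Borel–Cantelli lemma completes the proof. ∎

There are countably many choices of $\mathcal C$, $T$ and the first $T$ partitions. Lemmas 1 and 3 therefore have the following consequence.

$(\ast)$ *For almost all data, for every sequence of partitions and every cluster with $N\ge2$, there is $T$ such that, for all large $\nu$, (5) holds with $F_w(x)=x_{T+\nu}$. Here $w$ is the word induced by $\pi_T,\dots,\pi_{T+\nu-1}$.*

#### B.3 Proof of Theorem 3

The entries of $P_w$ lie in $L^{-\nu}\mathbb Z$. If $N$ has a prime factor larger than $s$, then $1/N$ does not lie in this set, so $P_w\ne J$. By (4), $k(w)=1$ for every word. Now apply $(\ast)$. ∎

#### B.4 Proof of Theorem 1(A) and (B)

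Fix a set $\mathcal C$ of size $N$ and a time $T$. The letters induced from time $T$ on are i.i.d., and each admissible partition has positive probability. Their law depends only on $N$, $m$ and $s$. Let $w_\nu$ be the word formed by the first $\nu$ of them.

By (4), Fact A3 applies to $-\log k$. Hence, almost surely,
$$\frac1\nu\log k(w_\nu)\to\beta:=\sup_l\frac1lE\log k(w_l).$$
This holds simultaneously for all $\mathcal C$ and $T$, so it applies to the random clusters and to the time in $(\ast)$. Thus every cluster has order $\kappa=e^\beta$.

By the formula for $\beta$, we have $\beta>0$ exactly when some admissible word has $k(w)>1$. By (4), this means that $N$ is mixable.

It remains to bound $\beta$. Given $w$, let $v\in V$ be a nonzero value of the leading Taylor term of $F_w$. If $P_\pi v\ne0$, then $k(w\pi)=k(w)$.

Choose rows $v_i\ne v_j$. The next partition separates $i$ and $j$ with probability $(n-s)/(n-1)>1/2$. On this event, exchanging $i$ and $j$ preserves the law of the partition and changes the sum of the rows of $v$ over each of the two parts involved. So at least one of the two partitions has $P_\pi v\ne0$.

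Therefore $k(w\pi)=k(w)$ with probability at least $1/4$, and $k(w\pi)\le3k(w)$ always. This gives $\beta\le\frac34\log3$. ∎

#### B.5 Proof of Theorem 1(C)

Let $N$ be non-mixable, so that $\kappa=1$ by B.4. Fix $\mathcal C$ and $T$, and relabel the induced letters from time $T$ on as $\pi_0,\pi_1,\dots$. Put
$$a(j,\nu)=\log\|P_{\pi_{\nu-1}}\cdots P_{\pi_j}\|,$$
where the norm is the operator norm on $V$. It equals the operator norm on $\mathbf 1^\perp$.

*Step 1: the exponent.* For an admissible word of length $\nu$, the matrix $P_w-J$ is nonzero and has entries in $(NL^\nu)^{-1}\mathbb Z$. Hence $(NL^\nu)^{-1}\le\|P_w\|\le1$. Fact A3 applies and gives an exponent $\lambda\ge-\log L$.

The upper bound is the standard second-moment computation for randomized gossip (Boyd et al., 2006). The matrix $EP_\pi$ commutes with permutations, and the trace of $P_\pi$ is the number of parts. So $EP_\pi=\theta I$ on $\mathbf 1^\perp$. Since $P_\pi$ is an orthogonal projection, $E\|P_\pi v\|^2=\theta\|v\|^2$ on that space. Consequently $E\|P_{w_\nu}\|^2\le(N-1)\theta^\nu$, and $\lambda\le\frac12\log\theta<0$ by Jensen's inequality.

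Set $\gamma=e^\lambda$ and fix $0<\epsilon<|\lambda|/5$.

*Step 2: upper bound.* Choose $l$ with $Ea(0,l)\le l(\lambda+\epsilon)$. There are finitely many admissible words of length $l$, and each has $\|P_w\|>0$. So there is $r_\epsilon\in(0,r)$ such that all of them satisfy
$$\|F_w(x)\|\le e^{\epsilon l}\|P_w\|\,\|x\|$$
on the complex ball $\mathcal B_\epsilon=\{\|x\|<r_\epsilon\}$.

By (2), norms never increase, so this ball is invariant. Apply the strong law of large numbers to consecutive blocks of $l$ letters. Almost surely,
$$\|F_{w_\nu}(x)\|\le C'e^{(\lambda+3\epsilon)\nu}\|x\|\qquad(\nu\ge0,\ x\in\mathcal B_\epsilon).\tag{6}$$
Here and below, $C'$ may depend on $\epsilon$ and on the sequence of partitions.

*Step 3: a sequence of functionals.* For each of the infinitely many $\nu$ supplied by Fact A3, choose a unit linear functional $b_\nu$ on $V$ with $\|b_\nu P_{w_\nu}\|=e^{a(0,\nu)}$. Define
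$$\ell_j^{(\nu)}=e^{-a(0,\nu)}\,b_\nu P_{\pi_{\nu-1}}\cdots P_{\pi_j}\qquad(0\le j<\nu).$$
Then $\|\ell_0^{(\nu)}\|=1$, and $\|\ell_j^{(\nu)}\|\le e^{-(\lambda-\epsilon)j}$ for $K\le j<\nu$. For $j<K$, the norm is at most $\|\ell_K^{(\nu)}\|$. A diagonal subsequence yields functionals $\ell_j$ with
$$\|\ell_0\|=1,\qquad\ell_j=\ell_{j+1}P_{\pi_j},\qquad\|\ell_j\|\le C'e^{-(\lambda-\epsilon)j}.\tag{7}$$

*Step 4: lower bound.* We construct a function whose zero set contains all the unusually fast trajectories, in the spirit of stable manifold theory (Ruelle, 1979). Put $\phi_j=\ell_j\circ F_{w_j}$ on $\mathcal B_\epsilon$. By (2), (6) and (7),
$$|\phi_{j+1}(x)-\phi_j(x)|\le c_1\|\ell_{j+1}\|\,\|F_{w_j}(x)\|^3\le C'e^{(2\lambda+10\epsilon)j}\|x\|^3.$$
The right side is summable. So $\phi_j$ converges uniformly to a holomorphic function
$$\phi(x)=\ell_0(x)+O(\|x\|^3).$$
Since $\ell_0\ne0$, the real zeros of $\phi$ form a null set. At any other real point, $\|\ell_j\|\,\|F_{w_j}(x)\|\ge|\phi(x)|/2$ for large $j$. By (7),
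$$\liminf_j\frac1j\log\|F_{w_j}(x)\|\ge\lambda-\epsilon.$$

*Step 5: conclusion.* For almost every sequence of partitions, Steps 2–4 hold for all $\mathcal C$, all $T$ and all small rational $\epsilon$. Fix such a sequence. By Lemma 1(ii), for almost all data, no $x_T$ lies in the corresponding zero set.

For a cluster, choose $T$ so large that Lemma 1(i) applies and $\|x_T\|<r_\epsilon$. Then all limit points of $\nu^{-1}\log\Delta_\nu$ lie in $[\lambda-\epsilon,\lambda+3\epsilon]$. Let $\epsilon\to0$. Since the data and the partitions are independent, Fubini's theorem completes the proof. ∎

#### B.6 Proof of Theorem 2

**Part (A).** Suppose that a prime $q$ divides no admissible part size. Then the entries of every admissible product have denominators prime to $q$. If $q\mid N$, no such product equals $J$.

For the constructions, a *class* is a set of indices whose rows in the current product are known to be equal. Averaging within a class changes nothing. It suffices to reach a single class, because a doubly stochastic matrix with equal rows is $J$.

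**Part (B).** First average over $\lfloor N/s\rfloor$ parts of size $s$ and one smaller part, if any indices remain. Call the full classes *reserves* and the smaller class *active*.

Suppose that there are $R$ reserves and at most four active classes. We claim that any set $S$ of at most $s$ active indices can be averaged while all other rows stay fixed. Use as parts the set $S$, the reserves, and pieces of size at most $s$ cut from what remains of each active class. If the remaining sizes are $b_1,\dots,b_4\ge0$, the number of parts is
$$R+1+\sum_{l=1}^4\lceil b_l/s\rceil<N/s+5\le m+1.$$
So this partition is admissible, which proves the claim. The two stages below never use more than four active classes.

*Stage 1: reduction to two classes.* Take active classes of sizes $a\le b$. Average a member of the first with a member of the second, $a$ times, using fresh members each time. The $2a$ resulting rows are equal, so the sizes become $2a$ and $b-a$. Call this *doubling* the first class from the second. It needs one extra class while in progress.

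Given three active classes, doublings can empty one of them. This is the three-bucket problem (1993 Putnam Competition, Problem B6), whose solution we recall. Let the sizes be $0<a\le b\le c$, and write
$$b=a\sum_{l=0}^{l_0}\epsilon_l2^l+t,\qquad\epsilon_l\in\{0,1\},\quad\epsilon_{l_0}=1,\quad0\le t<a.$$
For $l=0,\dots,l_0$, double the first class, which then has size $2^la$. Draw from the second class if $\epsilon_l=1$ and from the third otherwise.

The third class supplies at most $(2^{l_0}-1)a<c$ members, so all these moves are possible. The second class ends with $t<a$ members. The smallest size has decreased, and repeating the procedure empties a class.

Activate the reserves one at a time, and apply this procedure whenever there are three active classes. We end with no reserves and with classes of sizes $a$ and $N-a$, where $0\le a<N$.

*Stage 2: reduction to one class.* Let $q$ be a prime factor of $N$, so that $q\le s$. Write
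$$a=j\,(N/q)+t,\qquad0\le t<N/q,\quad0\le j<q.$$
Split the indices into $N/q$ sets of size $q$, of which $t$ contain $j+1$ members of the first class and the others contain $j$. Average these sets one at a time. At most two old and two new classes coexist.

The new classes have sizes $qt$ and $N-qt$, where $qt\equiv qa\pmod N$ and $0\le qt<N$. Thus the step multiplies $a$ by $q$ modulo $N$. Perform it for every prime factor of $N$, with multiplicity. Then $a$ becomes $0$, and one class remains.

**Part (C).** When $N=n$, all parts have size $s$, so necessity follows from (A).

Conversely, suppose that every prime factor of $m$ divides $s$. One partition produces $m$ classes of equal size. Suppose that there are $c>1$ classes of size $n/c$, with $c\mid m$. Then $g=\gcd(c,s)>1$.

Arrange the classes in groups of $g$. Split each group into $gm/c$ parts, each containing $s/g$ members of every class in the group. This partition is admissible, and it turns each group into one class. There are now $c/g$ classes of equal size, and iterating leaves one. ∎
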